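# The Regret Complexity of Extensive-Form Coarse Correlated Equilibrium: Quasi-Polynomially Many Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensive-form coarse correlated equilibrium (EFCCE) lies between normal-form coarse correlated equilibrium (NFCCE) and extensive-form correlated equilibrium (EFCE). Farina, Celli, and Sandholm found a closed form for the fixed points needed to learn it, and argued that this places it closer to NFCCE. Their evidence is the cost of one round. This paper determines the *number* of rounds, with accuracy measured by the most that a player can gain against the mediator. In this measure NFCCE costs as much as external regret, while EFCE inherits the exponential lower bounds for swap regret. We show that EFCCE has a third, quasi-polynomial behavior.

Suppose a player makes at most $D$ consecutive decisions, has at most $A$ actions at each, and can reach at most $W$ information sets with one pure strategy. For large $A$, the minimax number of rounds needed for average regret $\epsilon$ is
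$$\frac{W}{\epsilon^2}\,(\log A)^{\Theta(\min\{D,\ \log(1/\epsilon)\})}.$$
On a complete binary tree with $N$ leaves it is $(\log N)^{\Theta(\log(1/\epsilon))}$ for large $N$. Earlier bounds were either polynomial in the size of the tree or had $1/\epsilon$ in the exponent. Our dynamics are deterministic and uncoupled, and they compute no stationary distribution. They rest on a probabilistic reading of the closed form: it passes control between continuation strategies only logarithmically many times, however deep the tree is.

## 1 Introduction

In a correlated equilibrium (Aumann 1974), a mediator recommends actions and no player gains by disobeying. In normal-form games, the cost of learning such an equilibrium depends sharply on when players must decide whether to obey. If they decide before seeing the recommendation, it suffices to minimize external regret, which takes $O(\log A/\epsilon^2)$ rounds with $A$ actions. If they decide afterwards, they must minimize swap regret. That takes a number of rounds that is either nearly linear in $A$ or exponential in a power of $1/\epsilon$ (Dagan et al. 2024; Peng and Rubinstein 2024).

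Extensive-form games allow a third timing. In an NFCCE, a player commits to the mediator once, before play begins. In an EFCE (von Stengel and Forges 2008), the player may leave after seeing any recommendation. In an EFCCE (Farina, Bianchi, and Sandholm 2020), the player may leave at any information set, but must do so before seeing the recommendation there. Farina, Celli, and Sandholm (2021) showed that a round of EFCCE dynamics needs no stationary distribution, and concluded that learning an EFCCE resembles learning an NFCCE. This leaves the other half of the comparison open: *in the number of rounds, does EFCCE behave like external regret or like swap regret?*

The answer depends on how accuracy is measured. The usual definition of an approximate EFCCE lets the player leave at a single information set fixed in advance. Under single-trigger definitions all three concepts have essentially the same rate (Bai et al. 2022). But a player can plan to leave at many information sets, and the gains add up, so a single trigger can understate the incentive to deviate by a factor as large as the tree. We measure the gain of a best response to the mediator, as Song, Mei, and Bai (2022) do for EFCE. We call the corresponding regret *stopping regret*.

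In this measure, EFCCE behaves like neither of its neighbors. The table gives the worst-case number of rounds for large $A$.

| Concept | Rounds for average regret $\epsilon$ |
|---|---|
| NFCCE (Farina et al. 2022b) | $O(W\log A/\epsilon^2)$ |
| EFCCE (this paper) | $(W/\epsilon^2)(\log A)^{\Theta(\min\{D,\log(1/\epsilon)\})}$ |
| EFCE (Dagan et al. 2024) | $\Omega\big(\min\{e^{\Omega(\epsilon^{-1/6})},\ A/(\epsilon^2\log^{12}A)\}\big)$ |

The last row is the swap regret lower bound, which applies already to one information set. For example, take $W=D=\lfloor\log A\rfloor$ and $\epsilon=(\log A)^{-7}$. The three rows become $\operatorname{polylog}A$, $2^{\Theta((\log\log A)^2)}$, and $\Omega(A)$.

The difficulty is that past recommendations reveal information about the current round, and hence about the opponents. A learner that protects an information set against this leak must adapt below it, which leaks more. The loss can therefore compound at every level of the tree. We control it in two steps. First, we show that the closed-form fixed point is a random process that passes control from one continuation strategy to another, and that all but $O(\log(1/\epsilon))$ of these handovers can be ignored. Second, we charge each continuation strategy for reaching new information sets, so that a handover costs only a factor polynomial in $D$ and logarithmic in the other parameters. A lower bound shows that compounding over $\min\{D,\log(1/\epsilon)\}$ levels, up to a constant factor, is unavoidable.

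**Related work.** The closed form that we use is due to Farina, Celli, and Sandholm (2021). It also appears in Anagnostides et al. (2022), who give faster self-play rates with constants polynomial in the size of the game. Dynamics for EFCE and stronger concepts (Farina et al. 2022a; Morrill et al. 2021; Song, Mei, and Bai 2022) bound stopping regret too. The last of these needs $\tilde O(|\mathscr I|A/\epsilon^2)$ rounds up to depth factors, and the number $|\mathscr I|$ of information sets can exceed $W$ by a factor $A^{D-1}/D$. The swap regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024) need $(W\log A/\epsilon)^{O(1/\epsilon)}$ rounds. For EFCCE we reduce this exponent to $\log(1/\epsilon)$ and leave only $\log W$ in the base. The minimax external regret is $\Theta(\sqrt{T\log|\Pi|})$, where $\Pi$ is the set of pure strategies (Farina et al. 2022b; Soleymani et al. 2026).

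Our subroutine in Section 4.1 is related to two results on prediction with experts. The paper *A Few Experts Suffice* (2026) obtains near-optimal regret against an oblivious adversary while using polylogarithmically many distinct experts. Blum and Shao (2020) study regret minimization under a secondary loss. We need a deterministic guarantee of this type on trees, and we prove it directly. Its standard ingredients are dilated entropy (Hoda et al. 2010), second-order doubling (Cesa-Bianchi, Mansour, and Stoltz 2007), and the use of negative regret to pay for another cost (Agarwal et al. 2017). Our reading of the closed form is similar in spirit to the sampling description of stationary laws by Brown and Diaconis (1998). Our lower bound combines nested time blocks, as in the swap regret lower bounds, with the random-sign blocks of Ben-David, Pál, and Shalev-Shwartz (2009).

## 2 Preliminaries

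We write $[n]=\{1,\dots,n\}$. The symbol $\log$ denotes the logarithm in base 2.

### 2.1 Extensive-Form Games

Fix a player in a finite game with perfect recall and payoffs in $[0,1]$. The player's information sets $\mathscr I$ form a forest under the precedence order $\prec$. We call this forest the player's *tree*. The actions at $I$ are $\mathscr A(I)$. An *antichain* is a set of pairwise incomparable information sets.

**Sequences.** The set $\Sigma$ consists of the empty sequence $\varnothing$ and all pairs $(I,a)$ with $a\in\mathscr A(I)$. The parent sequence of $I$ is $\sigma(I)$, and $I$ is a *root* if $\sigma(I)=\varnothing$. We let $\Sigma_I=\{(J,a):J\succeq I\}$.

**Sequence-form strategies.** The polytope $\mathcal Q$ consists of the vectors $x\in\mathbb R^\Sigma_{\ge0}$ with $x[\varnothing]=1$ and $\sum_a x[I,a]=x[\sigma(I)]$ for all $I$. Its vertices are the pure strategies $\Pi$. We abbreviate $x[I]=x[\sigma(I)]$. The corresponding sets of *continuation strategies* on $\Sigma_I$ are $\mathcal Q_I$ and $\Pi_I$, with the convention $q[I]=1$ for $q\in\mathcal Q_I$. Inner products with a continuation strategy are taken over $\Sigma_I$.

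**Parameters.** A tree *has parameters* $(W,D,A)$, where $D,A\ge2$, if:

- every chain of information sets has at most $D$ elements;
- every information set has at most $A$ actions;
- $\sum_I\pi[I]\le W$ for all $\pi\in\Pi$.

Then $|\Pi|\le A^W$. Let $W_I=\max_{\pi\in\Pi_I}\sum_{J\succeq I}\pi[J]$. The numbers $W_I$ of the roots sum to at most $W$.

For a vector $v\ge0$, put $v^*(J)=\max_{\pi\in\Pi_J}\langle v,\pi\rangle$. For all $q\in\mathcal Q_I$ and $x\in\mathcal Q$,
$$\sum_{J\succeq I}q[J]\,v^*(J)\le D\,v^*(I),\qquad \sum_{J}x[J]\,v^*(J)\le D\max_{\pi\in\Pi}\langle v,\pi\rangle.\tag{1}$$
Indeed, the terms at one depth sum to at most the value of the strategy that follows $q$, or $x$, to that depth and then plays optimally. Taking $v=1$ on nonempty sequences gives $\sum_{J\succeq I}q[J]W_J\le DW_I$ and $\sum_Jx[J]W_J\le DW$.

### 2.2 Regret Minimization and Phi-Regret Minimization

In round $t$ the learner outputs $x^t\in\mathcal Q$. It then observes a *utility vector*, meaning a vector $\ell^t\in\mathbb R_{\ge0}^\Sigma$ with $\langle\ell^t,\pi\rangle\le1$ for all $\pi\in\Pi$. The expected payoff against any strategies of the opponents has this form. For a set of linear maps $\phi:\mathcal Q\to\mathcal Q$, the phi-regret is
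$$R^T=\max_{\phi}\sum_{t=1}^T\langle\ell^t,\phi(x^t)-x^t\rangle.\tag{2}$$
Constant maps give external regret. The template of Gordon, Greenwald, and Marks (2008) runs an external regret minimizer over the maps and plays a fixed point of its output.

## 3 Stopping Regret and Relationship with EFCCE

This section defines stopping regret, relates it to EFCCE, and states the main result. Omitted proofs are in Appendix A.

### 3.1 Stopping Deviation Functions

A player who has obeyed so far has seen only the recommendations that lead to the current information set. A response to the mediator therefore specifies where to stop obeying and how to play afterwards.

**Definition 1 (Stopping deviation).** Let $S\subseteq\mathscr I$ be an antichain, and let $q_I\in\mathcal Q_I$ for each $I\in S$. The associated *stopping deviation* is the linear map
$$\phi(x)[\sigma]=\begin{cases}x[I]\,q_I[\sigma]&\text{if }\sigma\in\Sigma_I\text{ for some }I\in S,\\ x[\sigma]&\text{otherwise.}\end{cases}$$
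*Stopping regret* is (2) with the maximum taken over all stopping deviations.

These maps have nonnegative matrices and send $\mathcal Q$ to $\mathcal Q$. The case $S=\{I\}$ is the coarse trigger deviation $\phi_{I\to q_I}$ of Farina, Celli, and Sandholm (2021). In general,
$$\phi(x)-x=\sum_{I\in S}\big(\phi_{I\to q_I}(x)-x\big).\tag{3}$$
From now on $R^T$ denotes stopping regret. It satisfies $0\le R^T\le T$.

### 3.2 Extensive-Form Coarse Correlated Equilibria

**Definition 2 (EFCCE gap).** The *EFCCE gap* of a distribution $\mu$ over pure strategy profiles is the largest expected gain that any player obtains from any stopping deviation.

By (3), the gap is zero exactly when $\mu$ is an EFCCE. A gap of at most $\epsilon$ also makes $\mu$ an $\epsilon$-EFCCE in the single-trigger sense.

Suppose the players choose strategies $x^{(i),t}$ and observe their expected payoff vectors. Let $\mu$ be the average over $t\in[T]$ of the product distributions that these strategies induce. Payoffs are multilinear and deviations are linear, so the gap of $\mu$ equals $\max_iR^{(i),T}/T$. Our equilibrium guarantees concern this $\mu$, the *expected* empirical frequency of play.

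For a given tree, let $T^\star(\epsilon)$ be the least $T$ for which some algorithm, possibly randomized, guarantees $\mathbb E R^T\le\epsilon T$ on every sequence of utility vectors.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold.*

*(a) For every tree with parameters $(W,D,A)$ and every $\epsilon\le1/2$,*
$$T^\star(\epsilon)\le\frac W{\epsilon^2}\Big(D\log\frac{AW}\epsilon\Big)^{O(\min\{D,\log(1/\epsilon)\})}.$$
*If all players' trees have these parameters, deterministic uncoupled dynamics reach EFCCE gap $\epsilon$ in this many rounds.*

*(b) If $\epsilon\le2^{-13}$, $W\ge D$, and $\log A\ge\max\{C,D\}$, then some tree with these parameters has*
$$T^\star(\epsilon)\ge\frac W{\epsilon^2}(\log A)^{\Omega(\min\{D,\log(1/\epsilon)\})}.$$
*This matches (a) when also $A\ge W/\epsilon$.*

*(c) Fix $D$, and let $\epsilon\le16^{-D}/17$, $W\ge D$, and $A\ge W/\epsilon$. Up to constants depending on $D$, the worst-case value of $T^\star(\epsilon)$ lies between*
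$$\frac{W(\log A)^D}{\epsilon^2}\qquad\text{and}\qquad\frac{W(\log A)^D}{\epsilon^2}\,\log\frac{W\log A}{\epsilon}.$$

*(d) If $\epsilon\le2^{-13}$ and $D\ge\max\{C,\log^2(1/\epsilon)\}$, then the complete binary tree of depth $D$ has $T^\star(\epsilon)=D^{\Theta(\log(1/\epsilon))}$.*

Part (a) also implies the $(\log N/\epsilon)^{O(1/\epsilon)}$ bound of Dagan et al. (2024) and Peng and Rubinstein (2024) for swap regret with $N$ actions. Appendix A.6 gives the reduction.

## 4 An Efficient No-Stopping-Regret Algorithm

We keep one continuation strategy for each information set $I$ and train it on the utilities $x^t[I]\ell^t$. The sum of the resulting regrets is governed by the *footprint*
$$\sum_{I}W_I\max_{t\le T}x^t[I].$$
An algorithm that moves freely through the tree can have a footprint as large as the tree. Section 4.1 gives a regret minimizer that can be charged for enlarging the footprint. Section 4.2 limits how many continuation strategies are composed along a path. Section 4.3 combines the two.

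### 4.1 Regret Minimization with Tolls

Fix $I$. Set $\tau_J=2DW_J$ and $L_I=2D^2W_I\ln A$, so that $L_I\ge W_I\ge1$. For $G\in\mathbb R^{\Sigma_I}$ and $J\succeq I$, define from the bottom up
$$\Phi_J(G)=\tau_J\ln\Bigg(\frac1{|\mathscr A(J)|}\sum_{a\in\mathscr A(J)}\exp\frac{G[J,a]+\sum_{J':\sigma(J')=(J,a)}\Phi_{J'}(G)}{\tau_J}\Bigg).\tag{4}$$
Let $q(G)\in\mathcal Q_I$ play each action at $J$ with probability proportional to its term in (4). Then $\Phi_I(0)=0$, and $q(0)$ is uniform at every information set.

In each round the regret minimizer receives a utility $u\ge0$ and a *toll* $c\ge0$, both in $\mathbb R^{\Sigma_I}$.

> **Algorithm 1: Regret minimizer with tolls for $\mathcal Q_I$**
>
> **Data:** an initial scale $B=B_1\in(0,1]$. Initially $G=0$ and $V=Y=0$.
>
> **NextElement():** return $q=q(G)$.
>
> **ObserveUtility($u,c$):**
> 1. Let $\rho=u^*(I)$. Set $G\gets G+u/B-c$, $\;V\gets V+\rho^2$, and $Y\gets Y+\langle c,q\rangle$.
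> 2. If $\rho>B$, or $V>L_IB^2$, or $Y\ge15L_I$, then set $B\gets\max\{2B,\rho\}$ and reset $G,V,Y$ to zero.

Call the tolls $c^1,\dots,c^T$ *admissible at $I$* if both of the following hold:

- $\langle c^t,\pi\rangle\le W_J$ for all $t$, all $J\succeq I$, and all $\pi\in\Pi_J$;
- $\sum_t\langle c^t,\pi\rangle\le L_I$ for all $\pi\in\Pi_I$.

**Lemma 1.** *Suppose the tolls are admissible and $\rho^t\le1$ for all $t$. Then Algorithm 1 satisfies*
$$\max_{\hat q\in\mathcal Q_I}\sum_t\langle u^t,\hat q-q^t\rangle\le14\sqrt{L_I\textstyle\sum_t(\rho^t)^2}+14L_I\max\{B_1,\max_t\rho^t\},$$
$$\sum_t\langle c^t,q^t\rangle\le16L_I\log(4T/B_1).$$

The reason is that every fixed strategy pays little toll. If the learner pays much more, it must be far ahead of every fixed strategy in utility. That lead pays for a restart with half the learning rate, and only logarithmically many restarts are possible.

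### 4.2 Truncated Closed-Form Fixed Points

Take stopping probabilities $\alpha\in[0,1]^{\mathscr I}$ and fully mixed continuation strategies $q=(q_I)_{I\in\mathscr I}$. Consider the deviation that stops with probability $\alpha[I]$ on reaching $I$, and then plays $q_I$. It is a mixture of stopping deviations, and by (3) it equals
$$\phi_{\alpha,q}(x)=x+\sum_I\lambda[I]\big(\phi_{I\to q_I}(x)-x\big),\qquad\lambda[I]=\alpha[I]\prod_{I'\prec I}(1-\alpha[I']).\tag{5}$$
The weights $\lambda$ sum to at most 1 along every chain. Fix an integer $k\ge1$ and put
$$\eta=2^{-k/2},\qquad\kappa=\min\{k,D-1\}.$$

> **Algorithm 2: Handover($\alpha,q$)**
> 1. Let $\lambda'[I]=\lambda[I]+\eta$ at roots and $\lambda'[I]=\lambda[I]$ elsewhere. Let $\Lambda(J)=\sum_{I\preceq J}\lambda'[I]$.
> 2. Mark each $J$ independently with probability $r(J)=\lambda'[J]/\Lambda(J)$. In particular, every root is marked.
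> 3. *Honor* a mark if it has fewer than $k$ marked strict predecessors.
> 4. Let $X^k\in\mathcal Q$ act at each $J$ as $q_I$ does, where $I\preceq J$ is the last honored mark.
> 5. Return $x=\mathbb E X^k$.

No sampling is needed. One top-down pass computes the expectation exactly, by splitting the mass of each sequence according to the last honored mark and the number of honored marks. This takes $O(D^2|\Sigma|)$ operations.

**Lemma 2.** *The output of Algorithm 2 has the following properties.*

*(a) $\langle\ell,\phi_{\alpha,q}(x)-x\rangle\le5\eta$ for every utility vector $\ell$.*

*(b) For every $J$ that is not a root,*
$$x[J]\le\sum_{j=1}^{\kappa}\ \sum_{\substack{I_1\prec\dots\prec I_j\prec J\\ I_1\text{ a root}}}q_{I_1}[I_2]\,q_{I_2}[I_3]\cdots q_{I_j}[J].$$

If all marks are honored, the expectation is exactly the closed-form fixed point of Farina, Celli, and Sandholm (2021) for the weights $\lambda'$. The mark probabilities along a path are the relative increments of $\Lambda$, which grows from at least $\eta$ to at most 2. Their sum is therefore $O(1+\log(1/\eta))$ at any depth. This is why truncation costs so little.

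### 4.3 The Complete Algorithm

Let $\bar x\in\mathcal Q$ be uniform at every information set, and put $\Gamma=32D^3\log(4TA^D)$. Define the records
$$m^0(J)=\bar x[J],\qquad m^t(J)=\max\{m^{t-1}(J),x^t[J]\}.$$
In round $t$, define
$$e_0^t(J)=W_J\,\frac{m^t(J)-m^{t-1}(J)}{x^t[J]},\qquad e_j^t(I)=\frac1\Gamma\sum_{J\succ I}q_I^t[J]\,e_{j-1}^t(J)\quad(1\le j\le\kappa),$$
$$c^t[\sigma]=\frac1{D^2}\sum_{J:\sigma(J)=\sigma}\ \sum_{j=0}^{\kappa-1}e_j^t(J).\tag{6}$$
The term $e_0^t$ charges for new records, and $e_j^t$ carries that charge up through $j$ handovers. All strategies below are fully mixed, so the denominators are positive.

> **Algorithm 3: Stopping regret minimizer**
>
> **Data:** integers $T$ and $k$. For each $I$, there are two instances of Algorithm 1 with initial scale $\bar x[I]$:
> - $\mathcal R_I$ runs on $\mathcal Q_I$;
> - $\mathcal S_I$ runs with zero tolls, and the same constants $D$ and $A$, on a single information set with actions *stop* and *go*.
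>
> **NextStrategy():**
> 1. For each $I$, obtain $q_I^t$ from $\mathcal R_I$ and the probability $\alpha^t[I]$ of *stop* from $\mathcal S_I$.
> 2. Return $x^t=\mathrm{Handover}(\alpha^t,q^t)$.
>
> **ObserveUtility($\ell^t$):**
> 1. From the bottom up, compute
> $$\mathrm{stop}^t(I)=x^t[I]\langle\ell^t,q_I^t\rangle,\qquad\mathrm{go}^t(I)=\sum_a\ell^t[I,a]\,x^t[I,a]+\sum_{J\text{ child of }I}\mathrm{val}^t(J),$$
> $$\mathrm{val}^t(I)=\alpha^t[I]\,\mathrm{stop}^t(I)+(1-\alpha^t[I])\,\mathrm{go}^t(I).$$
> 2. Give each $\mathcal S_I$ the utilities $(\mathrm{stop}^t(I),\mathrm{go}^t(I))$.
> 3. Give each $\mathcal R_I$ the utility $x^t[I]\ell^t$ and the toll $c^t$ of (6), both restricted to $\Sigma_I$.

**Lemma 3.** *In every run of Algorithm 3, the tolls are admissible at every $I$, and*
$$\sum_IW_I\,m^T(I)\le33\,D^4\,W\,\Gamma^{\kappa-1}\ln A\,\log(4T).$$

**Theorem 2.** *For any sequence of utility vectors, possibly chosen adaptively, Algorithm 3 satisfies*
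$$R^T\le460\,D^{7/2}\ln A\,\sqrt{WT\,\Gamma^{\kappa-1}\log(4T)}+5\cdot2^{-k/2}\,T.$$
*Each round takes $O(D^2|\Sigma|)$ arithmetic operations, counting $\exp$ and $\ln$ as single operations.*

At fixed depth, the choice $k=\lceil\log(2T)\rceil$ gives regret $\sqrt{WT}\operatorname{polylog}(A,T)$. At arbitrary depth, a choice $k=O(\log(1/\epsilon))$ gives Theorem 1(a).

## 5 A Matching Lower Bound

Fix integers $d\ge2$, $s\ge2d$, and $n,w\ge1$. The hard tree consists of $w$ disjoint copies of a sequence of $d$ decisions $a_1,\dots,a_d$, with no observations in between. The first $d-1$ actions are strings in $[s]^{n+1}$, and the last is a vector in $\{\pm1\}^n$. This tree has parameters $(wd,d,s^{n+1})$.

**Theorem 3.** *Let $M=wn^d$ and $T\ge M$. On this tree there is a distribution over sequences of utility vectors under which every algorithm has*
$$\mathbb E R^T\ge\frac{16^{-d}}{12}\sqrt{MT}.$$

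At each level the adversary reveals a secret string one symbol at a time, and rewards the actions that match the revealed prefix. Rewards halve from one level to the next, so deeper rewards cannot compensate for ignoring a level. A learner with small regret must therefore track all the secrets with probability $2^{-O(d)}$. Its actions then reveal how much of each secret is known, which identifies one of $wn^{d-1}$ time blocks. A deviator who stops at the last decision can fit the noise in each block separately.

## 6 Conclusions and Future Research

When accuracy is measured by a best response to the mediator, the regret notions behind NFCCE, EFCCE, and EFCE have three different complexities. At fixed depth, EFCCE needs only a polylogarithmic factor more rounds than NFCCE in the worst case. At large depth its cost is quasi-polynomial. The structure that gives the fixed point its closed form also lowers the exponent from $1/\epsilon$ to $\log(1/\epsilon)$.

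Our lower bound is against an adversary, and it remains open whether self-play can beat it. Our separation from EFCE uses information sets with many actions, and we do not know whether it persists on binary trees. It is also open whether the upper bound extends to the blind deviations of Morrill et al. (2021) that may resume obeying.

## References

*A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions.* 2026. arXiv:2612.28113.

Agarwal, A.; Luo, H.; Neyshabur, B.; and Schapire, R. 2017. Corralling a band of bandit algorithms. *COLT*.

Anagnostides, I.; Farina, G.; Kroer, C.; Celli, A.; and Sandholm, T. 2022. Faster no-regret learning dynamics for extensive-form correlated and coarse correlated equilibria. *EC*.

Aumann, R. 1974. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*.

Bai, Y.; Jin, C.; Mei, S.; Song, Z.; and Yu, T. 2022. Efficient Φ-regret minimization in extensive-form games via online mirror descent. *NeurIPS*.

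Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. *COLT*.

Blum, A.; and Shao, H. 2020. Online learning with primary and secondary losses. *NeurIPS*.

Brown, K.; and Diaconis, P. 1998. Random walks and hyperplane arrangements. *Annals of Probability*.

Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning*.

Dagan, Y.; Daskalakis, C.; Fishelson, M.; and Golowich, N. 2024. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*. arXiv:2310.19786.

Farina, G.; Bianchi, T.; and Sandholm, T. 2020. Coarse correlation in extensive-form games. *AAAI*.

Farina, G.; Celli, A.; and Sandholm, T. 2021. Efficient decentralized learning dynamics for extensive-form coarse correlated equilibrium: No expensive computation of stationary distributions required. arXiv:2109.08138.

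Farina, G.; Celli, A.; Marchesi, A.; and Gatti, N. 2022a. Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium. *Journal of the ACM*.

Farina, G.; Lee, C.-W.; Luo, H.; and Kroer, C. 2022b. Kernelized multiplicative weights for 0/1-polyhedral games. *ICML*.

Gordon, G.; Greenwald, A.; and Marks, C. 2008. No-regret learning in convex games. *ICML*.

Hoda, S.; Gilpin, A.; Peña, J.; and Sandholm, T. 2010. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*.

Morrill, D.; D'Orazio, R.; Lanctot, M.; Wright, J.; Bowling, M.; and Greenwald, A. 2021. Efficient deviation types and learning for hindsight rationality in extensive-form games. *ICML*.

Peng, B.; and Rubinstein, A. 2024. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*. arXiv:2310.19647.

Soleymani, A.; Fan, Z.; Ratliff, L.; Jaillet, P.; and Farina, G. 2026. Tropical Gaussian anticoncentration: Optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877.

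Song, Z.; Mei, S.; and Bai, Y. 2022. Sample-efficient learning of correlated equilibria in extensive-form games. *NeurIPS*.

von Stengel, B.; and Forges, F. 2008. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2007. Regret minimization in games with incomplete information. *NIPS*.

## A Proofs

### A.1 Proof for Section 4.1

**Proof of Lemma 1.** Write $L=L_I$. By linearity it suffices to compare with a pure strategy $\pi\in\Pi_I$. Keeping only the action of $\pi$ in each sum in (4), and then using (1), gives
$$\Phi_I(G)\ge\langle G,\pi\rangle-\ln A\sum_{J\succeq I}\pi[J]\tau_J\ge\langle G,\pi\rangle-L.\tag{7}$$

*Part 1: one round.* Suppose $\rho\le B$, and let $v=u/B-c$ and $q=q(G)$. We claim that
$$\Phi_I(G+v)-\Phi_I(G)\le\frac{\langle u,q\rangle}B-\frac{\langle c,q\rangle}2+\frac{\rho^2}{2B^2}.\tag{8}$$
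Let $b_{J,a}=q[J,a]/q[J]$, and define
$$\Delta_J=\Phi_J(G+v)-\Phi_J(G),\qquad z_{J,a}=v[J,a]+\sum_{J':\sigma(J')=(J,a)}\Delta_{J'}.$$
By (4), $\Delta_J=\tau_J\ln\sum_ab_{J,a}e^{z_{J,a}/\tau_J}$. Hence $\sum_ab_{J,a}z_{J,a}\le\Delta_J\le\max_az_{J,a}$.

Let $C_{J,a}$ be the toll of the strategy in $\mathcal Q_J$ that plays $a$ and then acts as $q$. Admissibility gives $C_{J,a}\le W_J$. Induction from the bottom up gives
$$-C_{J,a}\le z_{J,a}\le u^*(J)/B\le\rho/B\le1.$$
In particular, $z_{J,a}^2\le W_JC_{J,a}+\rho\,u^*(J)/B^2$. Now use $e^y\le1+y+y^2$ for $y\le1$, together with $\ln(1+y)\le y$ and $\tau_J=2DW_J$. This yields
$$\Delta_J\le\sum_ab_{J,a}z_{J,a}+\frac1{2D}\Big(\sum_ab_{J,a}C_{J,a}+\frac{\rho\,u^*(J)}{B^2}\Big).$$
Multiply by $q[J]$ and sum over $J\succeq I$. All terms $\Delta_J$ with $J\ne I$ cancel, leaving
$$\Delta_I\le\langle v,q\rangle+\frac1{2D}\Big(\sum_{J,a}q[J,a]C_{J,a}+\frac{\rho}{B^2}\sum_Jq[J]u^*(J)\Big).$$
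The first sum counts each term of $\langle c,q\rangle$ at most $D$ times. The second sum is at most $D\rho$ by (1). This proves (8).

*Part 2: one phase.* The resets divide time into phases with scales $B_1,B_2,\dots$, where $B_{j+1}\ge2B_j$. The last phase is unfinished and may be empty. Say that a phase ends by *overflow* if $\rho>B$ or $V>LB^2$ in its last round. Otherwise say that it ends *by toll*.

Consider an initial segment of a phase that contains no overflow round. Sum (8) over the segment, and apply (7), $\sum_t\langle c^t,\pi\rangle\le L$, and $V\le LB^2$. We get
$$\sum_t\langle u^t,\pi-q^t\rangle\le\frac B2(5L-Y).$$
Thus the regret in phase $j$ is at most:

- $\frac52LB_j$, if the phase is unfinished;
- $-5LB_j$, if it ends by toll, in which case $B_{j+1}=2B_j$;
- $\frac52LB_j+B_{j+1}$, if it ends by overflow, since its last round contributes at most $\rho\le B_{j+1}$.

*Part 3: regret.* Let $p$ be the phase that follows the last overflow, with $p=1$ if there is none. The phases before $p$ contribute at most $\frac52LB_p+2B_p$. If $p$ is the last phase, it contributes at most $\frac52LB_p$. Otherwise every finished phase from $p$ on ends by toll, and the last of them cancels the bound for the unfinished phase. In both cases the total is at most $7LB_p$. By the overflow rule,
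$$B_p\le\max\Big\{B_1,\ 2\max_t\rho^t,\ 2\sqrt{\textstyle\sum_t(\rho^t)^2/L}\Big\}.$$
The regret bound follows.

*Part 4: tolls.* A phase that ends by overflow has $B<1$ or $B^2<T/L$. A phase that ends by toll has $-T\le-5LB$, because its regret is at least $-T$. So every finished phase has $B\le T$, and there are at most $\log(4T/B_1)$ phases in all. Each pays at most $15L+W_I\le16L$ in tolls. ∎

### A.2 Proof for Section 4.2

**Proof of Lemma 2.** Let $X^\infty$ be the strategy obtained by honoring all marks, and let $x^\infty=\mathbb EX^\infty$.

*Part 1: the closed form.* If $I'$ has parent information set $I''$, then $1-r(I')=\Lambda(I'')/\Lambda(I')$. Hence $I$ is the last mark on the path to $J$, including $J$, with probability
$$r(I)\prod_{I\prec I'\preceq J}(1-r(I'))=\frac{\lambda'[I]}{\Lambda(J)}.$$
On this event, $X^\infty[J,a]=X^\infty[I]\,q_I[J,a]$. The variable $X^\infty[I]$ depends only on marks strictly above $I$, so it is independent of the event. Therefore
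$$\Lambda(J)\,x^\infty[J,a]=\sum_{I\preceq J}\lambda'[I]\,x^\infty[I]\,q_I[J,a].$$
This is the recursion of Farina, Celli, and Sandholm (2021). Read coordinate by coordinate, it says that $\sum_I\lambda'[I](\phi_{I\to q_I}(x^\infty)-x^\infty)=0$. Let $\phi_0$ be the deviation that stops at every root $I$ and plays $q_I$. By (3) and (5),
$$\langle\ell,\phi_{\alpha,q}(x^\infty)-x^\infty\rangle=\eta\,\langle\ell,x^\infty-\phi_0(x^\infty)\rangle\le\eta.\tag{9}$$

*Part 2: truncation.* Let $N(J)$ be the number of marked $I\preceq J$, and let $P(J)=\prod_{I\preceq J}(1+r(I))$. The root contributes a factor 2 to $P(J)$. For the other factors use $1+r\le1/(1-r)$ and telescope. Since $\eta\le\Lambda\le2$, we get $P(J)\le4/\eta$.

For either $X\in\{X^k,X^\infty\}$, define $\tilde x[\varnothing]=1$ and
$$\tilde x[J,a]=\frac{\mathbb E\big[X[J,a]\,2^{N(J)}\big]}{P(J)}.$$
We have $\sum_aX[J,a]=X[J]$, and $X[J]$ depends only on marks strictly above $J$. Averaging over the mark at $J$ therefore contributes exactly the factor $1+r(J)$. It follows that $\sum_a\tilde x[J,a]=\tilde x[\sigma(J)]$, so $\tilde x\in\mathcal Q$. Since $2^{-k}=\eta^2$,
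$$\mathbb E\big[X[J,a]\,\mathbf 1\{N(J)>k\}\big]\le2^{-k-1}P(J)\,\tilde x[J,a]\le2\eta\,\tilde x[J,a].$$
The strategies $X^k$ and $X^\infty$ agree at $(J,a)$ whenever $N(J)\le k$. So there are $\tilde x_1,\tilde x_2\in\mathcal Q$ such that, coordinatewise,
$$x\le x^\infty+2\eta\tilde x_1,\qquad x^\infty\le x+2\eta\tilde x_2.$$
The functionals $\langle\ell,\cdot\rangle$ and $\langle\ell,\phi_{\alpha,q}(\cdot)\rangle$ have nonnegative coefficients and are at most 1 on $\mathcal Q$. Replacing $x^\infty$ by $x$ on the left of (9) therefore adds at most $4\eta$. This proves (a).

*Part 3: chains.* Let $I_1\prec\dots\prec I_j$ be the honored marks strictly above $J$. Then $I_1$ is a root, $1\le j\le\kappa$, and $X^k[J]=q_{I_1}[I_2]\cdots q_{I_j}[J]$. So every realization of $X^k[J]$ is one of the summands in (b), and its expectation is at most their sum. ∎

### A.3 Proofs for Section 4.3

**Proof of Lemma 3.** *Part 1: tolls in one round.* We have $0\le e_0^t(J)\le W_J$. By (1) and $\Gamma\ge D$, induction on $j$ gives $e_j^t(J)\le W_J$. Hence, for $\pi\in\Pi_J$,
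$$\langle c^t,\pi\rangle\le\frac{\kappa}{D^2}\sum_{J'\succ J}\pi[J']W_{J'}\le W_J.$$

*Part 2: cumulative tolls.* We show that
$$\sum_te_j^t(I)\le DW_I\ln A\qquad\text{for all }I\text{ and }0\le j\le\kappa.\tag{10}$$
If $e_0^t(I)>0$, then $x^t[I]=m^t(I)$. Thus $e_0^t(I)\le W_I\ln(m^t(I)/m^{t-1}(I))$ in every round. Since $m^0(I)\ge A^{-D}$ and $m^T(I)\le1$, this proves (10) for $j=0$.

For $j\ge1$ we use induction on $I$ from the bottom up. Suppose (10) holds at every $J\succ I$. The calculation in Part 1 then gives $\sum_t\langle c^t,\pi\rangle\le DW_I\ln A\le L_I$ for all $\pi\in\Pi_I$. So the tolls are admissible at $I$. By (6) and Lemma 1,
$$\sum_t\sum_{j=1}^\kappa e_j^t(I)=\frac{D^2}\Gamma\sum_t\langle c^t,q_I^t\rangle\le\frac{32D^4W_I\ln A}{\Gamma}\,\log\frac{4T}{\bar x[I]}.\tag{11}$$
By the choice of $\Gamma$, this is at most $DW_I\ln A$. The induction is complete.

*Part 3: the footprint.* The charge $e_0^t$ vanishes at roots. Apply Lemma 2(b) and unroll the definition of $e_j^t$:
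$$\sum_JW_J\big(m^t(J)-m^{t-1}(J)\big)=\sum_Jx^t[J]\,e_0^t(J)\le\sum_{I\text{ a root}}\ \sum_{j=1}^\kappa\Gamma^je_j^t(I).$$
Sum over $t$, and use (11) with $\bar x[I]=1$ at roots. The result is at most $32D^4W\Gamma^{\kappa-1}\ln A\log(4T)$. Adding the initial value $\sum_JW_J\bar x[J]\le DW$ proves the lemma. ∎

**Proof of Theorem 2.** *Part 1: local regrets.* Let $\rho_I^t=x^t[I]\,(\ell^t)^*(I)$. Then $\rho_I^t\le m^T(I)\le1$, and $\sum_I\rho_I^t\le D$ by (1). Induction from the bottom up shows that $\mathrm{stop}^t(I)$, $\mathrm{go}^t(I)$, and $\mathrm{val}^t(I)$ lie in $[0,\rho_I^t]$.

The initial scale at $I$ is at most $m^T(I)$. The constant $L$ of the instance $\mathcal S_I$ is $2D^2\ln A\le L_I$. So by Lemmas 1 and 3, both $\mathcal R_I$ and $\mathcal S_I$ have regret at most
$$E_I=14\sqrt{L_I\,m^T(I)\textstyle\sum_t\rho_I^t}+14L_I\,m^T(I).$$
Let $F=\sum_IL_Im^T(I)$. By Cauchy–Schwarz, $\sum_IE_I\le14(\sqrt{DFT}+F)$.

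*Part 2: decomposition.* This step is the counterfactual regret decomposition (Zinkevich et al. 2007), applied to the deviator's choices. Let $\phi^t=\phi_{\alpha^t,q^t}$. The recursion for $\mathrm{val}^t$ gives
$$\langle\ell^t,\phi^t(x^t)\rangle=\ell^t[\varnothing]+\sum_{I\text{ a root}}\mathrm{val}^t(I).$$
Fix a stopping deviation $\phi$ with antichain $S$. For each $I$ with no strict predecessor in $S$, let
$$H(I)=\sum_t\Big(\sum_{\sigma\in\Sigma_I}\ell^t[\sigma]\,\phi(x^t)[\sigma]-\mathrm{val}^t(I)\Big).$$
If $I\in S$, adding and subtracting $\mathrm{stop}^t(I)$ gives $H(I)\le2E_I$. If $I\notin S$, adding and subtracting $\mathrm{go}^t(I)$ gives $H(I)\le E_I+\sum_{J\text{ child of }I}H(J)$. Unrolling from the roots,
$$\sum_t\langle\ell^t,\phi(x^t)-\phi^t(x^t)\rangle\le2\sum_IE_I.$$

*Part 3: conclusion.* Adding Lemma 2(a) for each round gives $R^T\le28(\sqrt{DFT}+F)+5\eta T$. If $F\le T$, this implies
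$$R^T\le56\sqrt{DFT}+5\eta T.$$
If $F>T$, the same bound follows from $R^T\le T$. Lemma 3 gives $F\le66D^6W\Gamma^{\kappa-1}(\ln A)^2\log(4T)$, and $56\sqrt{66}<460$. This proves the regret bound.

Finally, $\sum_I|\Sigma_I|\le D|\Sigma|$. So the local learners take $O(D|\Sigma|)$ operations per round, while the tolls and Algorithm 2 take $O(D^2|\Sigma|)$. ∎

### A.4 Proof for Section 5

**Proof of Theorem 3.** *Part 1: the adversary.* Let $T_0=\lfloor T/M\rfloor$ and $T'=MT_0\ge T/2$. Index the first $T'$ rounds in lexicographic order by
$$(i,h_1,\dots,h_d,\tau)\in[w]\times[n]^d\times[T_0].$$
Utilities are zero in the remaining rounds, and sums over $t$ below range over the first $T'$.

For $j\in[d]$, a *level-$j$ block* is the set of rounds with a given prefix $\beta=(i,h_1,\dots,h_{j-1})$. Each level-$j$ block with $j<d$ receives an independent uniform *secret* $y_\beta\in[s]^{n+1}$. Each round receives an independent uniform sign $\xi^t$.

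Fix a round $t$ and a level $j<d$. An action $a_j$ is *good* if it agrees with the secret of the current level-$j$ block in its first $h_j$ symbols. It is *exact* if it is good and differs from that secret in symbol $h_j+1$. The terminal sequence $(a_1,\dots,a_d)$ of the current copy $i$ has utility
$$\frac14+\sum_{j<d}2^{-j-1}\,\mathbf 1\{a_1,\dots,a_j\text{ are good}\}+\frac14\,\xi^t\,a_d[h_d].\tag{12}$$
All other entries of $\ell^t$ are zero. The value (12) lies in $[0,1]$, so $\ell^t$ is a utility vector.

An information set at depth $j$ consists of a copy and actions $a_1,\dots,a_{j-1}$. For a level-$j$ block $\beta$, let $\mathcal G_\beta$ be the set of depth-$j$ information sets in copy $i$ whose actions are all good during $\beta$. Let $\mathcal C_\beta\subseteq\mathcal G_\beta$ consist of those whose actions are all exact. Write $x(\mathcal C)=\sum_{I\in\mathcal C}x[I]$. We need two facts.

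First, for fixed $j$ the sets $\mathcal C_\beta$ are pairwise disjoint. Indeed, an element of $\mathcal C_\beta$ determines $i$. The length of agreement between $a_1$ and $y_{(i)}$ then determines $h_1$. The agreement between $a_2$ and $y_{(i,h_1)}$ determines $h_2$, and so on.

Second, for $t\in\beta$,
$$\mathbb E\,x^t(\mathcal C_\beta)=(1-1/s)^{j-1}\,\mathbb E\,x^t(\mathcal G_\beta)\ge\tfrac12\,\mathbb E\,x^t(\mathcal G_\beta).\tag{13}$$
To see this, consider symbol $h_l+1$ of the current level-$l$ secret for each $l<j$. None of these symbols has affected any utility so far. They are therefore independent and uniform given $x^t$ and $\mathcal G_\beta$.

*Part 2: the learner must track the secrets.* Let $R=\mathbb ER^T$. If $R>8^{-d}T$, the theorem follows from $T\ge M$. So assume $R\le8^{-d}T\le2\cdot8^{-d}T'$.

Let $g_j=\sum_t\mathbb E\,x^t(\mathcal G_\beta)$, where $\beta$ is the level-$j$ block containing $t$. Then $g_1=T'$. For $j<d$, consider the deviation that stops on $\mathcal C_\beta$ for every level-$j$ block $\beta$, plays $y_\beta$ there, and then plays fixed actions. It is well defined by the first fact.

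This deviation leaves the constant term of (12) and the terms of index less than $j$ unchanged. The noise term has mean zero with or without it. From the terms of index at least $j$, the deviator earns at least $2^{-j-1}x^t(\mathcal C_\beta)$ in a round $t\in\beta$, because $y_\beta$ is good throughout $\beta$. From the same terms the learner earns at most $2^{-j}$ times the probability that $a_1,\dots,a_j$ are all good. By (13),
$$R\ge2^{-j-2}g_j-2^{-j}g_{j+1},\qquad\text{that is,}\qquad g_{j+1}\ge g_j/4-2^jR.$$
It follows that $g_d\ge4^{1-d}T'-2^dR\ge2\cdot4^{-d}T'$. Put $K=4^d$ and $p^t=x^t(\mathcal C_\beta)\in[0,1]$, where $\beta$ is the level-$d$ block containing $t$. Using (13) once more,
$$\sum_t\mathbb E\,p^t\ge T'/K.\tag{14}$$

*Part 3: the deviator fits the noise.* Split each level-$d$ block $\beta$ into sub-blocks $(\beta,h)$ according to the value $h=h_d$. There are $M$ sub-blocks, each of length $T_0$. For each one, let
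$$Z=T_0^{-1/2}\sum_{t\in(\beta,h)}\xi^t,\qquad U=\sum_{t\in(\beta,h)}p^t\xi^t.$$
Using fresh randomness, choose a sign $\hat a_\beta[h]$ with conditional mean $\mathrm{clip}(Z/K)$, where $\mathrm{clip}$ is the projection onto $[-1,1]$. Consider the deviation that stops on each $\mathcal C_\beta$ and plays $\hat a_\beta$. It changes only the noise term of (12).

The sign $\xi^t$ is independent of the collection consisting of $x^t$, the secrets, and all $\hat a_\beta$ with $t\notin\beta$. So every contribution to the gain in round $t$ has mean zero, except that of $\hat a_\beta$ on $\mathcal C_\beta$ for the current block. Hence
$$R\ge\frac14\sum_{(\beta,h)}\mathbb E\big[U\,\mathrm{clip}(Z/K)\big].$$
Given the secrets and the learner's randomness, $p^t$ depends only on earlier signs. Orthogonality of martingale increments gives
$$\mathbb E[UZ]=T_0^{-1/2}\sum_{t\in(\beta,h)}\mathbb E\,p^t,\qquad\mathbb EU^2\le T_0.$$
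Also $\mathbb EZ^4\le3$ and $|z-\mathrm{clip}(z)|\le z^2/4$. By Cauchy–Schwarz,
$$\mathbb E\big[U\,\mathrm{clip}(Z/K)\big]\ge\frac{\mathbb E[UZ]}K-\frac{\sqrt{T_0}}{2K^2}.$$
Summing over the sub-blocks and using (14),
$$R\ge\frac14\Big(\frac{T'}{K^2\sqrt{T_0}}-\frac{M\sqrt{T_0}}{2K^2}\Big)=\frac{\sqrt{MT'}}{8K^2}\ge\frac{16^{-d}}{12}\sqrt{MT}.\qquad∎$$

### A.5 Proof of Theorem 1

*Upper bounds.* Take $k=\lceil2\log(10/\epsilon)\rceil$. By Theorem 2, $R^T\le\epsilon T$ whenever
$$T\ge920^2\,D^7(\ln A)^2\log(4T)\,\Gamma^{\kappa-1}\,W/\epsilon^2.\tag{15}$$
Let $X=D\log(AW/\epsilon)\ge4$, and let $T=\lceil X^{C'\kappa}W/\epsilon^2\rceil$. Then $\log(4T)=O(C'X^2)$ and $\Gamma=O(C'X^5)$. So (15) holds for a large enough absolute constant $C'$. Together with Section 3.2, this proves (a).

In (c) we have $\kappa\le D-1$. For $T$ equal to a large constant times the stated upper bound, $\log(4T)=O(\log(W\log A/\epsilon))$ and $\Gamma=O(\log A)$. Thus (15) holds. The upper bound in (d) is (a) with $W=D$ and $A=2$.

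*Lower bounds.* We first show that, if $\epsilon\le16^{-d}/17$, the tree of Theorem 3 satisfies
$$T^\star(\epsilon)\ge\frac{w\,(n/256)^d}{144\,\epsilon^2}.\tag{16}$$
Suppose an algorithm guarantees average regret $\epsilon$ at horizon $T$. Stopping regret is subadditive over time intervals, so restarting gives the same guarantee at every multiple of $T$. If $T<M$, some multiple lies in $[M,2M)$. Theorem 3 then gives $\epsilon\ge16^{-d}/(12\sqrt2)>16^{-d}/17$, a contradiction. Hence $T\ge M$, and Theorem 3 gives (16).

Let $d_0=\lfloor\frac14\log\frac1{17\epsilon}\rfloor$. For $\epsilon\le2^{-13}$ we have $d_0\ge2$ and $d_0=\Theta(\log(1/\epsilon))$.

For (b), choose
$$d=\min\{D,d_0\},\qquad s=2d,\qquad n=\lfloor\log A/\log s\rfloor-1,\qquad w=\lfloor W/d\rfloor\ge W/(2d).$$
Since $d\le\log A$ and $\log A\ge C$, we have $n/256\ge\sqrt{\log A}$ and $288d\le(\log A)^{d/4}$. Thus (16) is at least $(W/\epsilon^2)(\log A)^{d/4}$.

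For (c), make the same choices with $d=D$. The hypotheses give $A\ge(2D)^3$, so $n\ge\log A/(3\log(2D))$. Now apply (16).

For (d), choose $d=d_0\le\sqrt D/4$ and $w=1$. Let $s$ be the power of two in $[2d,4d)$, and let $n=\lfloor D/(d\log s)\rfloor-1$. Writing each action in binary embeds the hard tree in the complete binary tree of depth $D$, with any unused final decisions having no effect on utility. An algorithm for the binary tree induces one for the hard tree by marginalization. Every stopping deviation of the hard tree is also available on the binary tree, with the same gain. So (16) applies to the binary tree. Since $n/256\ge D^{1/3}$ for $D\ge C$, it gives $T^\star(\epsilon)\ge D^{\Omega(\log(1/\epsilon))}$. ∎

### A.6 Swap Regret as a Consequence

Let $u^t\in[0,1]^N$ be utilities for $N$ actions. Use the complete $N$-ary tree of depth $D$, and give the leaf $(a_1,\dots,a_D)$ utility $\sum_j\theta_ju^t[a_j]$. Here $\theta_j=2^{-j}$ for $j<D$, and $\theta_D=2^{1-D}$. Let $p_j^t$ be the law of $a_j$ under $x^t$, and write $U(p)=\sum_t\langle u^t,p^t\rangle\in[0,T]$.

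Fix $\psi:[N]\to[N]$ and $j<D$. The deviation that stops after $a_j$ and then repeats $\psi(a_j)$ shows that
$$2^{-j}U(\psi p_j)-\sum_{l>j}\theta_lU(p_l)\le R^T.$$
Multiply by $2^j$ and sum over $j<D$. The total weight on $U(p_l)$ is at most 1 for $l<D$, and at most 2 for $l=D$. So the average of $p_1^t,\dots,p_{D-1}^t$ has swap regret at most $(2T+2^DR^T)/(D-1)$.

Theorem 1(a) gives $R^T\le2^{-D}T$ with $T=(D\log N)^{O(D)}$. Taking $D=\lceil3/\epsilon\rceil+1$ gives average swap regret at most $\epsilon$ in $(\log N/\epsilon)^{O(1/\epsilon)}$ rounds. ∎
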